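# A Note on the Optimal Error Term in Budgeted Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set function with diminishing returns is called submodular. We maximize a nondecreasing submodular function $F$ on $n$ elements under a budget $B$, when its marginal increases are available only up to a known absolute error $\varepsilon$. Krause and Guestrin gave the factor $1-1/\sqrt e$ with $O(n^2)$ evaluations and the factor $1-1/e$ with $O(n^5)$. Both bounds lose an additive $2\varepsilon B/c_{min}$, where $c_{min}$ is the smallest cost, and both algorithms finish by comparing candidate sets exactly. We show that $O(n^2)$ evaluations deterministically yield $O(n)$ candidates, the best of which has value at least $(1-1/e)(F(OPT)-2\varepsilon|OPT|)$. Without any exact comparison, the same order of evaluations finds one set and certifies the value $(1-1/e)F(OPT)-2(1+\eta)\varepsilon|OPT|$, for any fixed $\eta>0$. With polynomially many evaluations and candidates, the first bound is optimal, and the second is optimal for certified values up to $\eta$.

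## 1 Introduction

A set function is *submodular* if an element contributes less when more has already been chosen. The joint entropy of discrete random variables is a standard example. Its marginal increases are conditional entropies, which in graphical models usually have to be estimated. This note determines how much an absolute error $\varepsilon$ in such estimates costs when elements are selected under a budget.

With exact evaluations, the greedy algorithm achieves the factor $1-1/e$ for unit costs [13], and polynomially many evaluations cannot give a better constant [12]. For general costs, Khuller et al. [9] studied two algorithms for coverage functions: a modified greedy algorithm and partial enumeration. For submodular functions the ratio of the first is now known to be about $0.42944$ [2]. The second achieves $1-1/e$ with $O(n^5)$ evaluations [16], later reduced to $O(n^4)$ [6, 11]. Recently Jiang et al. [8] reached $1-1/e$ with $O(n^2)$ exact evaluations.

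Krause and Guestrin [10] allowed absolute errors. They stated the guarantee $(1-1/\sqrt e)F(OPT)-2\varepsilon B/c_{min}$ for $O(n^2)$ evaluations, and the factor $1-1/e$ with the same error term for $O(n^5)$. For errors in function values, Nie et al. [14] obtained the factors $1/2$ and $1-1/e$ with these numbers of evaluations, again with error terms of order $\varepsilon B/c_{min}$. A single very cheap element makes all these bounds vacuous.

Our main result, Theorem 6, uses $O(n^2)$ evaluations and guarantees

$$F(\mathcal A)\ \ge\ (1-1/e)\,\bigl(F(OPT)-2\varepsilon|OPT|\bigr). \tag{1.1}$$

Since $|OPT|\le\min\{n,B/c_{min}\}$, this improves both theorems of [10]. For $\varepsilon=0$ it recovers the upper bound of [8]. As in [10], $\mathcal A$ is the best member of a list of candidates. Unlike [10], we assume that $\varepsilon$ is known. If candidates cannot be compared exactly, we still obtain the factor $1-1/e$, with error term $2(1+\eta)\varepsilon|OPT|$ and a certificate of the value. Theorem 10 gives matching lower bounds. It also shows that (1.1) is unattainable without the final comparison, even with a smaller positive factor.

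Several of our tools are borrowed. Section 3 combines the following:

- the choice of a cheapest element with a guessed gain, from Ene and Nguyen [4];
- the random rounds of Streeter et al. [15];
- the increasing weights of Feldman [5] and Harshaw et al. [7], whose trade-off curve appears in [3];
- the decreasing thresholds of Badanidiyuru and Vondrák [1].

Section 4 shares its design with Jiang et al. [8]. The case distinction on valuable elements, the modified cost $1-e^{-c}$, and the repeated runs that favor and then retire elements all appear there. Our contribution is to charge the errors to the optimal set alone, however many elements the algorithm selects, and to show that the resulting charge is the least possible.

## 2 Budgeted maximization with absolute errors

Let $\mathcal V$ have $n$ elements, and let $F:2^{\mathcal V}\to\mathbb R$ be nondecreasing and submodular with $F(\emptyset)=0$. We write $S\cup X$ for $S\cup\{X\}$ and $F'(S;X)=F(S\cup X)-F(S)$. Costs are additive and scaled so that $B=1$, with $0<c(X)\le1$. A set $S$ is *feasible* if $c(S)\le 1$. Put $\alpha=1-1/e$ and $\delta=2\varepsilon$.

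An algorithm knows $\varepsilon\ge0$ and can evaluate a function $\hat F'$ with $|\hat F'(S;X)-F'(S;X)|\le\varepsilon$. The errors are otherwise arbitrary. Our algorithms evaluate $\hat F'(S;X)$ only for feasible $S$. We consider two kinds of output.

- In the *list model*, the algorithm lists feasible sets and is credited with the best of them. Both algorithms of [10] are of this kind.
- In the *certified model*, it returns one feasible set $\mathcal A$ and a number $L\le F(\mathcal A)$.

To treat them together, define a *fee* $p$, equal to $0$ in the list model and to $\delta$ in the certified model. Let
$$q(X|S)=\max\{0,\ \hat F'(S;X)-\varepsilon+p\}$$
for $X\notin S$, and $q(X|S)=0$ for $X\in S$. Then
$$F'(S;X)-(\delta-p)\ \le\ q(X|S)\ \le\ F'(S;X)+p. \tag{2.1}$$

Sets are built by appending elements, and they remember their order. Appending an element that is already present has no effect. For $S=(X_1,\dots,X_k)$ let
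$$Q(S)=\sum_i q(X_i|\{X_1,\dots,X_{i-1}\}),\qquad L(S)=Q(S)-p|S|.$$
The algorithm can compute both. Let $G=F$ in the list model and $G=Q$ in the certified model. The *net value* $N(S)=G(S)-p|S|$ equals $F(S)$ in the first model and $L(S)$ in the second. In both, (2.1) gives
$$L\le N\le F\le G,\qquad Q\le G,\qquad G(S\cup X)\ge G(S)+q(X|S). \tag{2.2}$$
In the certified model we also build a list, and return its member with the largest $L$. In either model it therefore suffices to list a set of large net value.

Fix $0<\eta\le1/3$, with $\eta=1/3$ in the list model. For a feasible set $O$, put
$$\Phi=F(O)-(\delta-p)|O|,\qquad D=p|O|.$$
Each guarantee below says that some listed set has net value at least $T$, where
$$T=(1-e^{-t}-\eta)\Phi-tD\ \text{ in Theorem 1},\qquad T=\alpha\Phi-(1+\eta)D\ \text{ in Theorem 6}.$$
We fix $O$, and $t\in[0,1]$ in the first case, so as to maximize $T$. A feasible set is *good* if its net value is at least $T$.

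Our lists always contain $\emptyset$ and all singletons. **Throughout Sections 3 and 4 we assume, for a contradiction, that no listed set is good.** Then $T>0$ and $O\ne\emptyset$. For both forms of $T$ it follows that $\Phi-D\ge\eta\Phi>0$ and $T\le\Phi-D\le\Phi-p$. Since $N(\{X\})\ge F(\{X\})-p$, we also have
$$F(\{X\})<\Phi\quad\text{for all }X. \tag{2.3}$$

Finally, $\kappa>0$ is a constant that is sufficiently small in terms of $\eta$. Expressions such as $O(\kappa)$ hide absolute constants. The constants in evaluation counts and list sizes may depend on $\eta$.

## 3 A nearly optimal approximation

Put $J=\lceil\kappa^{-6}\rceil$, $v=J^{-2}$, $m=2J^2$ and $\xi=1/(J(m+1))$. The *levels* are $0,\xi,2\xi,\dots,2$. Algorithm 1 has $m$ slots for valuable elements and a budget $b$ for the others. Its expectations are exact averages over $\pi\in\{1,\dots,J\}^m$, so it is deterministic.

> **Algorithm 1: Extend$(S_0,b)$.** For each $k\in\{0,\dots,J\}$ and each table of levels $(\rho_{ij})_{i\le m,\,j\le k}$, do the following.
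>
> 1. Set $R(\pi):=S_0$ for all $\pi$.
> 2. For rounds $j=1,\dots,k$, with $w_j=(1+1/J)^{j-1-k}$:
>    - *Slots.* For $i=1,\dots,m$ with $\rho_{ij}>0$, find a cheapest $X$ with $w_j\,\mathbb E[q(X|R(\pi))\mid\pi_i=j]-p\ge\rho_{ij}$. Append it to every $R(\pi)$ with $\pi_i=j$.
>    - *Filling, if $b>0$.* For $\rho=2,2-\xi,\dots,\xi$, pass through all $X\in\mathcal V$. Whenever $d(X):=w_j\min\{v,\mathbb E\,q(X|R(\pi))\}-p$ is at least $\rho\,c(X)/b$, append $X$ to every $R(\pi)$. If this would take the cost of the current filling above $b/J$, end the round instead.
> 3. List all sets $R(\pi)$.
>
> Abandon the table if no element qualifies for a slot, or as soon as some $R(\pi)$ is infeasible.

One call makes $O(n)$ evaluations and lists $O(1)$ sets.

We next choose the budgets. Let $\langle y\rangle$ be the largest integer power of $1+1/J$ not exceeding $y$, with $\langle0\rangle=0$. Let $C_i$ be the total cost of the $i$ cheapest elements. Let $\mathcal B$ consist of $0$ and the powers of $1+1/J$ that lie in some interval $[C_i/4,C_i]$. Then $|\mathcal B|=O(n)$, and for every set $Z$,
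$$(1-1/J)\,c(Z)\le y\le c(Z)\quad\Longrightarrow\quad \langle y\rangle\in\mathcal B\ \text{ and }\ c(Z)\le(1+3/J)\langle y\rangle. \tag{3.1}$$
The inequality holds because $(1-1/J)(1+3/J)\ge1+1/J$. For the membership, let $Z\neq\emptyset$ and take the least $i$ with $C_i\ge c(Z)$. Then $Z$ contains an element outside the $i-1$ cheapest, so $C_i<2c(Z)\le4\langle y\rangle$.

**Theorem 1.** *For each fixed $\eta>0$, a deterministic algorithm that knows $\varepsilon$ and makes $O(n^2)$ evaluations of $\hat F'$ returns a feasible set $\mathcal A$ and a number $L$ with*
$$F(\mathcal A)\ \ge\ L\ \ge\ (1-e^{-t}-\eta)F(O)-2t\varepsilon|O|$$
*for all feasible $O$ and all $t\in[0,1]$.*

The proof uses four lemmas. They hold in both models and will be used again in Section 4.

**Lemma 2.** *There is a partition $O=H\cup Z$ with $|H|\le\Phi/v$ such that, for every set $S$ and all subsets $S_X\subseteq S$,*
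$$\Phi\le F(S)+\sum_{X\in H}q(X|S_X)+\sum_{X\in Z}\min\{v,q(X|S_X)\}. \tag{3.2}$$
*In particular, $\Phi\le F(S)+\sum_{X\in O}q(X|S_X)$.*

*Proof.* Let $\delta'=\delta-p$. Starting from $H=\emptyset$, add elements $X\in O$ with $F'(H;X)-\delta'>v$ as long as there are any. Then $v|H|\le F(H)-\delta'|H|\le\Phi$. The last step uses the choice of $O$ in the list model and monotonicity in the certified model. By monotonicity and submodularity,
$$\Phi\le F(S)+\sum_{X\in H}\bigl(F'(S;X)-\delta'\bigr)+\sum_{X\in Z}\bigl(F'(S\cup H;X)-\delta'\bigr).$$
Each summand is at most $q(X|S_X)$ by submodularity and (2.1). Those of the second sum are also at most $v$. $\square$

For $K\ge1$, the *$K$-chain* $\emptyset=P_0\subset P_1\subset\cdots$ is built greedily. The set $P_i$ appends an element $X_i$ that maximizes $(q(X|P_{i-1})-Kp)/c(X)$. The chain ends when no such ratio is positive, or once its cost exceeds $1$. It takes $O(n^2)$ evaluations. Write $h_i=q(X_i|P_{i-1})-Kp$ and $h(P_i)=h_1+\dots+h_i$. Then $h(P_i)\le L(P_i)$, and $0<h_i<\Phi$ by (2.1) and (2.3).

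**Lemma 3.** *Let $c(Z)\le b\le1$, and let $P_i$ be the last set of the $K$-chain with cost at most $b$. For some $j\le i$,*
$$\sum_{X\in Z}q(X|P_j)\le Kp|Z|+b\,\frac{h(P_{i+1})}{c(P_{i+1})},$$
*where the last term is omitted if the chain ends at $P_i$.*

*Proof.* If the chain ends at $P_i$, take $j=i$. Otherwise choose $j\le i$ to minimize $h_{j+1}/c(X_{j+1})$. This ratio is at most $h(P_{i+1})/c(P_{i+1})$. By the greedy rule it is at least $(q(X|P_j)-Kp)/c(X)$ for every $X$. Multiply by $c(X)$ and sum over $Z$. $\square$

**Lemma 4.** *With $O(n^2)$ evaluations and one more listed set, we can compute a number $M$ with $M\le\Phi\le2M/\eta^3$.*

*Proof.* List the last feasible set $P_i$ of the $(1+\eta)$-chain. Let $M=\max\{L(P_i),h_{i+1}\}$, with $h_{i+1}=0$ if the chain ends there. Since $P_i$ is not good, $M\le\Phi$. Lemma 2 and Lemma 3, applied to $O$ with $b=1$, give
$$\Phi\le F(P_i)+(1+\eta)D+2M.$$
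In the list model $D=0$ and $F(P_i)<\alpha\Phi$, so $\Phi\le2eM$.

In the certified model every step of the chain has $q>(1+\eta)p$, and hence $q\le(1+1/\eta)(q-p)$. Thus $F(P_i)\le Q(P_i)\le(1+1/\eta)M$. As $D\le(1-\eta)\Phi$, we get $\eta^2\Phi\le(3+1/\eta)M\le2M/\eta$. $\square$

Everything that follows is run once for each unit of value $M(1+\kappa)^j\le2M/\eta^3$, $j\ge0$. That is, $F$, $\hat F'$ and $\varepsilon$ are divided by this unit. There are constantly many units. (If $M=0$, a good set has already been listed and we stop.) We analyze a unit for which
$$1\le\Phi\le1+\kappa.$$

**Lemma 5.** *Let $H,Z$ be disjoint sets with $|H|\le m$, $c(Z)\le(1+3/J)b$ and $c(S_0)+c(H)+b\le1$. Let $0\le W\le2$, and suppose that (3.2) holds with $W$ in place of $\Phi$ whenever $S\supseteq S_0$. Then for each $t\in[0,1]$, Extend$(S_0,b)$ lists a set $R$ with*
$$N(R)\ge(1-e^{-t})W+e^{-t}G(S_0)-p|S_0|-tp|H\cup Z|-12/J.$$

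*Proof.* Let $H=\{Y_1,\dots,Y_{|H|}\}$ and $k=\lfloor tJ\rfloor$. We choose the table along the execution. For $i\le|H|$, let $\rho_{ij}$ be the largest level not exceeding
$$\max\{0,\ w_j\,\mathbb E[q(Y_i|R(\pi))\mid\pi_i=j]-p\}$$
at the moment when slot $i$ is treated in round $j$. For $i>|H|$, let $\rho_{ij}=0$.

An element chosen for slot $i$ then exists and costs at most $c(Y_i)$. Each $R(\pi)$ receives at most one element per slot, and fillings of total cost at most $b$. So the table is not abandoned.

Let $\rho_j$ be the level at which the filling of round $j$ is interrupted, or $0$ if it is not interrupted. Put $\Lambda_j=\rho_j+\sum_i\rho_{ij}$. Let $g_j=W-\mathbb E\,G(R)$ and $n_j=\mathbb E|R|$ at the end of round $j$.

We first bound the increase of $w_j\mathbb E\,G(R)-p\,\mathbb E|R|$ in round $j$. By (2.2), slot $i$ contributes at least $\rho_{ij}/J$, and each filling element contributes at least $d(X)\ge\rho_jc(X)/b$. An interrupting element takes the cost above $b/J$ and itself has $\rho_jc(X)/b\le v$. Hence
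$$w_j(g_{j-1}-g_j)-p(n_j-n_{j-1})\ge\Lambda_j/J-v. \tag{3.3}$$

Next we claim that
$$\Lambda_j\ge w_jg_j-p|H\cup Z|-7/J. \tag{3.4}$$
This is clear if one of the levels in $\Lambda_j$ equals $2$, so assume that none does. For each $\pi$, apply the hypothesis with $S$ equal to $R(\pi)$ at the end of the round, and with the following subsets.

- For $Y_i$, use $R(\pi')$ just before slot $i$ is treated in round $j$, where $\pi'$ is $\pi$ with coordinate $i$ set to $j$. This set has received nothing from slot $i$, so it lies in $S$. Since $\pi'$ is distributed as $\pi$ conditioned on $\pi_i=j$, we have $w_j\mathbb E\,q(Y_i|S_{Y_i})\le\rho_{ij}+\xi+p$.
- For $X\in Z$, use $R(\pi)$ just after $X$ is treated in the pass at level $\rho_j+\xi$, which was completed. At that moment $d(X)\le(\rho_j+\xi)c(X)/b$, whether or not $X$ was appended. These bounds sum to at most $\rho_j+\xi+6/J$. (If $b=0$, then $Z$ is empty.)

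Multiply the hypothesis by $w_j$ and average over $\pi$. Using $F\le G$, $\mathbb E\min\{v,q\}\le\min\{v,\mathbb Eq\}$ and $(m+1)\xi=1/J$, we obtain (3.4).

Since $w_{j+1}=(1+1/J)w_j$, (3.3) and (3.4) give
$$w_jg_{j-1}-w_{j+1}g_j-p(n_j-n_{j-1})\ge-p|H\cup Z|/J-8/J^2.$$
Summing over $j$, with $w_{k+1}=1$, yields
$$\mathbb E\,N(R)\ge(1-w_1)W+w_1G(S_0)-p|S_0|-tp|H\cup Z|-8/J.$$
Finally, $e^{-t}\le w_1\le e^{-k/(J+1)}\le e^{-t}+2/J$, and some $R(\pi)$ is at least as good as the average. $\square$

*Proof of Theorem 1.* Call Extend$(\emptyset,b)$ for all $b\in\mathcal B$, using $O(n^2)$ evaluations. Take $H,Z$ from Lemma 2 and $b=\langle c(Z)\rangle$. By (3.1) and Lemma 5, some listed set satisfies
$$N(R)\ge(1-e^{-t})\Phi-tD-12/J. \tag{3.5}$$
Since $12/J\le\eta\Phi$, this set is good, a contradiction. $\square$

## 4 The optimal approximation guarantee

We now remove the loss $\eta$ from the factor. Call $X$ *short* if $c(X)\le\kappa$, and *long* otherwise. The *scales* are $s=\kappa e^{-j\kappa}$ for $j=0,1,\dots$, down to and including the first that is at most $1/(4n)$. Put $\theta=\eta/100$ and $\lambda_0=e(1+50\theta)$.

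A *run* at scale $s$ has a set $U$ of favored elements. It builds a set $S$ and a subset $E\subseteq S$, both initially empty. An element is *discounted* while it belongs to $U$ and $c(E)<\kappa$. The current *price* of a short element is
$$a(X)=e^{-\gamma(X)}\bigl(1-e^{-c(X)}\bigr)+\lambda p.$$
Here $\gamma(X)=5s$ if $X$ is discounted, and $\gamma(X)=0$ otherwise. Also $\lambda=\lambda_0$ while $p|S|<\kappa$, and $\lambda=\kappa^{-2}$ afterwards. Prices never fall during a run.

The run makes one pass for each threshold $\tau=2e^{-j\kappa s}\ge1/\lambda_0$, $j=0,1,\dots$. A pass goes through the short elements $X\notin S$. It appends $X$ to $S$ if $c(S\cup X)\le1$ and $q(X|S)\ge\tau a(X)$. If $X$ was discounted, it is also put into $E$.

> **Algorithm 2.** Perform the following steps for each unit of value.
>
> 1. Call Extend$(\emptyset,b)$ for all $b\in\mathcal B$.
> 2. Build the $4$-chain. Call Extend$(P_i,0)$ for each of its sets, and Extend$(\{X\},0)$ for each $X$. Let $P^*$ be the first set of the chain with $h(P^*)\ge\kappa^3$, and let $b_0=c(P^*)$, with $b_0=\infty$ if there is none. If $P^*$ exists:
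>    - call Extend$(P^*,b)$ for all $b\in\mathcal B$;
>    - call Extend$(\{X\},b)$ for each $X$ and each power $b$ of $1+1/J$ in $[b_0/(2J),Jb_0]$.
> 3. For each scale $s$, let $U$ be the set of short elements with $s\le c(X)\le20s$. Perform a run, list its set $S$, and replace $U$ by $U\setminus E$. Repeat until a run ends with $c(E)<\kappa$.

**Theorem 6.** *Let $\varepsilon$ be known. Algorithm 2, together with the preliminary steps of Sections 2 and 3, is deterministic and makes $O(n^2)$ evaluations of $\hat F'$.*

*(a) In the list model it lists $O(n)$ feasible sets. The best of them, $\mathcal A$, satisfies*
$$F(\mathcal A)\ge(1-1/e)\bigl(F(O)-2\varepsilon|O|\bigr)\quad\text{for all feasible }O.$$

*(b) In the certified model, for each fixed $\eta>0$, it returns a feasible set $\mathcal A$ and a number $L$ with*
$$F(\mathcal A)\ge L\ge(1-1/e)F(O)-2(1+\eta)\varepsilon|O|\quad\text{for all feasible }O.$$

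If the candidates in (a) are compared by estimates of $F$ with absolute error $\varepsilon'$, at most $2\varepsilon'$ more is lost.

We need three lemmas, still under the assumption that no listed set is good.

**Lemma 7.** *We have $D\le\kappa^4$, and $q(Y|\emptyset)<\kappa^2$ for every $Y\in O$.*

*Proof.* Step 1 lists a set satisfying (3.5) with $t=1$. It is not good, so $\eta D<12/J$, and $D\le\kappa^4$.

Suppose that $q(Y|\emptyset)\ge\kappa^2$ for some $Y\in O$. Take $H,Z$ from Lemma 2, and move $Y$ into $H$ if necessary. This preserves (3.2), and $|H|\le(1+\kappa)J^2+1\le m$. Let $z=c(Z)$.

We apply Lemma 5 with $t=1$ in three cases. When $S_0=\{Y\}$ we use $H\setminus\{Y\}$ in place of $H$. This is allowed because the term of $Y$ in (3.2) vanishes for $S_Y=S$. In each case we find a listed set of net value at least $\alpha\Phi-D\ge T$, a contradiction.

*Case 1: $b_0\le z/J$.* Use $S_0=P^*$, $b=\langle z-b_0\rangle$ and $W=\Phi$, as (3.1) permits. The claim follows from
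$$G(P^*)/e-p|P^*|\ge h(P^*)/e\ge\kappa^3/e>12/J.$$

*Case 2: $z/J<b_0\le Jz$.* Use $S_0=\{Y\}$, $b=\langle z\rangle\in[b_0/(2J),Jb_0]$ and $W=\Phi$. The net value is at least $\alpha\Phi+\kappa^2/e-D-12/J$.

*Case 3: $b_0>Jz$.* Let $P_i$ be the last set of the chain with cost at most $z$. If $P_{i+1}$ exists, then $z\,h(P_{i+1})/c(P_{i+1})\le\kappa^3$. Indeed, either $h(P_{i+1})<\kappa^3$, or $P_{i+1}=P^*$, in which case $h(P^*)\le\kappa^3+\Phi\le2$ and $z/c(P^*)<1/J$.

Lemma 3 now gives $j\le i$ with $\sum_{X\in Z}q(X|P_j)\le4D+\kappa^3\le2\kappa^3$. Applying (3.2) to $S\cup P_i$, we get
$$\Phi-2\kappa^3\le F(S\cup P_i)+\sum_{X\in H}q(X|S_X)\qquad\text{for all }S_X\subseteq S.$$
We may therefore apply Lemma 5 with $b=0$ and with $\emptyset$ in place of $Z$, in one of two ways.

If $G(P_i)/e-p|P_i|\ge2\kappa^3$, use $S_0=P_i$ and $W=\Phi-2\kappa^3$. The net value is at least $\alpha\Phi+2\kappa^3/e-D-12/J$.

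Otherwise, $G(P_i)\ge4p|P_i|$ and $1/e-1/4>1/9$ give $F(P_i)\le G(P_i)\le18\kappa^3$. Then $F(S\cup P_i)\le F(S)+18\kappa^3$, so we can use $S_0=\{Y\}$ and $W=\Phi-20\kappa^3$. The net value is at least $\alpha\Phi+\kappa^2/e-20\kappa^3-D-12/J$. $\square$

Let $O'$ be the set of short elements of $O$. For the analysis, give each long $Y\in O$ the price $a(Y)=c(Y)/2$. During a run, let $\Pi=\sum_{Y\in O\setminus S}a(Y)$.

**Lemma 8.** *There are a scale $s$, a run at that scale, and a number $\sigma$ with $s/2\le\sigma\le\kappa$ and $\sigma\ge\sum_{Y\in O'}c(Y)^2$, such that:*

*(i) the elements of $O'$ that cost more than $e^\kappa s$ have total cost at most $1/2$;*

*(ii) throughout the run, $\Pi\le1-s-\sigma/5+\lambda D$.*

*Proof.* Fees contribute at most $\lambda D$ to $\Pi$, so we bound the rest. If $c(O')<3/4$, the rest is at most $7/8$. We can then take $s=\sigma=\kappa$ and any run at that scale.

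Otherwise, let $s$ be the largest scale for which the elements of $O'$ costing at least $s$ have total cost at least $1/2$. The last scale qualifies, so $s$ exists, and (i) follows from its maximality. Let $\sigma=\sum_{Y\in O'}c(Y)^2$, which lies in $[s/2,\kappa]$.

Since $1-e^{-c}\le c-2c^2/5$ for $c\le\kappa$, the prices of $O$ without fees and discounts sum to at most $1-2\sigma/5$. This proves (ii) if $\sigma\ge5s$. If $\sigma<5s$, we must save a further $s-\sigma/5$. In this case the elements of $O'$ costing more than $20s$ have total cost less than $1/4$. So initially $c(O\cap U)\ge1/4$.

Take the first run at scale $s$ that ends with $E\cap O\ne\emptyset$ or with $c(E)<\kappa$. No element of $O$ has left $U$ before this run. At any moment of the run there are two possibilities.

- Some element of $O\cap U$ is in $S$. Its absence from $\Pi$ saves at least $1-e^{-s}\ge s-\sigma/5$.
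- No element of $O\cap U$ is in $S$. Then the discount is still active, since otherwise the run would end with $E\cap O=\emptyset$ and $c(E)\ge\kappa$. The discount saves $(1-e^{-5s})\sum_{Y\in O\cap U}(1-e^{-c(Y)})\ge(5/4-O(\kappa))s\ge s$. $\square$

Fix this run, and let $g=\Phi-G(S)$ be its current *gap*. Each appended element has $q\ge\tau\lambda p\ge p$, so the net value never decreases. Hence $N(S)<T<1$ throughout, and
$$g>\Phi/e+(1+\eta)D-p|S|. \tag{4.1}$$
The elements appended with $\lambda=\lambda_0$ have total fee less than $\kappa+p\le2\kappa$. Each later element raises $N$ by at least $(\kappa^{-2}/\lambda_0-1)p\ge p/\kappa$, so these have total fee at most $\kappa$. Thus, throughout the run,
$$p|S|\le3\kappa,\qquad g>1/e-3\kappa,\qquad\lambda D\le\kappa^2. \tag{4.2}$$

**Lemma 9.** *Consider a moment of the pass with threshold $\tau$ at which $c(S)\le1-e^\kappa s$. Let $\mu$ be the total cost of the elements of $O'\setminus S$ that no longer fit into the budget. Then*
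$$\frac{g}{e^{\kappa s}\tau}\le1-s-\frac\sigma5+\lambda D+\Delta, \tag{4.3}$$
*where $\Delta=0$ if $c(S)\le1-\kappa$, and $\Delta=6\theta\mu+3\lambda D$ otherwise. In particular, $g\le(1+4\theta)\tau$.*

*Proof.* Lemma 8(i) gives $\mu\le1/2$, so the last claim follows from (4.3). In the first pass, (4.3) holds because $g\le1+\kappa$ and $\tau=2$.

In a later pass, let $\tau'=e^{\kappa s}\tau$ be the previous threshold. An element $Y\in O'\setminus S$ that still fits was rejected in the previous pass. Since prices never fall, $q(Y|S_Y)\le\tau'a(Y)$ for some $S_Y\subseteq S$. For long $Y\in O$ the same holds with $S_Y=\emptyset$, by Lemma 7.

Whenever $c(S)\le1-\kappa$, all short elements fit, and Lemma 2 gives $g\le\tau'\Pi$. This proves (4.3) in that range. It also shows that $g\le(1+O(\kappa))\tau$ whenever $c(S)\le1-\kappa$.

Let $\tau_*$ be the last threshold that is at least $(1+\theta)/e$. We claim that its pass ends with $c(S)\le1-\kappa$. If not, consider the elements appended up to and including the one that takes the cost above $1-\kappa$. Each such $X$ lowers the gap by at least $(1-O(\kappa))\,c(X)\max\{g,(1+\theta)/e\}$. Summing their costs and using (4.2), we get
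$$1-O(\kappa)\le\int_{1/e-3\kappa}^{1+\kappa}\frac{dy}{\max\{y,(1+\theta)/e\}}=1-\ln(1+\theta)+\frac{\theta}{1+\theta}+O(\kappa).$$
This is false for small $\kappa$, since $\ln(1+\theta)>\theta/(1+\theta)$. The claim follows.

Now let $c(S)>1-\kappa$. By the claim, every $Y\in O'\setminus S$ was tested and rejected at threshold $\tau_*$. By (4.2), for some $S_Y\subseteq S$,
$$q(Y|S_Y)\le\tau_*a(Y)\le(1+2\theta)\,g\,a(Y).$$
We use this bound for the elements of $O'\setminus S$ that no longer fit. Their total price $\Pi'$ is at most $\mu+\lambda D$. With $y=g/\tau'$, Lemma 2 gives $y\le\Pi-\Pi'+(1+2\theta)y\Pi'$. Rearranging,
$$(y-1)\bigl(1-(1+2\theta)\Pi'\bigr)\le\Pi-1+2\theta\Pi'\le-s-\sigma/5+(1+2\theta)\lambda D+2\theta\mu.$$
The second factor on the left lies in $[1/3,1]$, and (4.3) follows. $\square$

*Proof of Theorem 6.* We first count evaluations. Steps 1 and 2 make $O(n)$ calls to Algorithm 1. In Step 3, let $n_s$ be the initial size of $U$ at scale $s$. Each run except the last removes cost at least $\kappa$ from $U$. So there are at most $1+20sn_s/\kappa$ runs, each with $O(n/s)$ evaluations. Each element is favored at constantly many scales, so $\sum_sn_s=O(n)$. Also $\sum_s1/s=O(n)$. In total there are $O(n^2)$ evaluations and $O(n)$ listed sets.

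For the guarantee, consider the run of Lemma 8. Its cost must pass $1-e^\kappa s$. Otherwise Lemma 9, at the end of the last pass, would give $g\le(1+4\theta)e^{\kappa s}/\lambda_0<1/e-3\kappa$, contrary to (4.2). Let $S^*$ be the first set of the run with cost above $1-e^\kappa s$. Let $g^*$ be its gap, and let $\lambda^*$ be the value of $\lambda$ used for its last element.

Suppose that appending $X\in S^*$, of cost $c$, changes the gap from $g$ to $g^+>0$. Write $r=e^{-\gamma(X)}\tau/g$. The acceptance rule says that $q/g\ge r(1-e^{-c})+\tau\lambda p/g$. The convex function $-\ln(1-x)$ lies above its tangent at $x=1-e^{-c}$, so
$$\ln\frac g{g^+}\ge-\ln\Bigl(1-\frac qg\Bigr)\ge c+(e^c-1)(r-1)+\frac{\tau\lambda p}{g}.$$
Lemma 9 gives $\tau\lambda/g\ge\lambda_0/(1+4\theta)\ge e(1+40\theta)$, and
$$r-1\ge\ln r\ge s+\sigma/5-\bigl(\gamma(X)+\kappa s+\lambda D+\Delta\bigr).$$
Since $c\le e^c-1\le e^\kappa c$, we obtain
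$$\ln\frac g{g^+}\ge c\Bigl(1+s+\frac\sigma5\Bigr)-e^\kappa c\bigl(\gamma(X)+\kappa s+\lambda D+\Delta\bigr)+e(1+40\theta)p. \tag{4.4}$$

We sum (4.4) over $S^*$, using three estimates.

- Since $s\le2\sigma$ and $s\le\kappa$, the first terms sum to at least $(1-e^\kappa s)(1+s+\sigma/5)\ge1+\sigma/5-O(\kappa\sigma)$.
- Since $c(E)\le2\kappa$, we have $\sum c\,(\gamma(X)+\kappa s)\le11\kappa s=O(\kappa\sigma)$.
- The elements appended after $Y$ stops fitting cost less than $c(Y)$ in total. Those appended while $c(S)>1-\kappa$ cost less than $\kappa$. Hence $\sum c\,\Delta\le6\theta\sigma+3\kappa\lambda^*D$.

As $1/5>6\theta+O(\kappa)$, the result is
$$\ln\frac\Phi{g^*}\ge1+e(1+40\theta)\,p|S^*|-(1+O(\kappa))\lambda^*D.$$

On the other hand, (4.1) says that $g^*>(1+x)\Phi/e$, where $x=e\bigl((1+\eta)D-p|S^*|\bigr)/\Phi=O(\kappa)$. Using $\ln(1+x)\ge x-x^2$, we find
$$\ln\frac\Phi{g^*}<1-e(1+\eta)D+e\,p|S^*|+O(\kappa)\bigl(D+p|S^*|\bigr).$$
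Combining the two bounds,
$$\bigl(e(1+\eta)-O(\kappa)\bigr)D+\bigl(40e\theta-O(\kappa)\bigr)p|S^*|<(1+O(\kappa))\lambda^*D.$$
If $\lambda^*=\lambda_0=e(1+\eta/2)$, this strict inequality is false for small $\kappa$, including when $p=0$. If $\lambda^*=\kappa^{-2}$, then $p|S^*|\ge\kappa$ while the right side is $O(\kappa^2)$, so it is again false.

Hence some listed set is good. In the list model this is (a), and in the certified model it is (b). $\square$

## 5 Matching lower bounds

We hide an optimal set in the manner of Nemhauser and Wolsey [12], and use the errors to hide part of its value as well.

**Theorem 10.** *Consider randomized algorithms that know $\varepsilon$ and make polynomially many evaluations of $\hat F'$, on arbitrary sets. Let $\zeta>0$.*

*(a) Let $d\ge0$, and suppose that the algorithm lists polynomially many feasible sets. There is a unit-cost instance with $2\varepsilon|OPT|=d$ and $1-\zeta\le F(OPT)-d\le1$ on which, with probability at least $1-\zeta$, every listed set has value at most $1-1/e+\zeta$.*

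*(b) Let $0<d<1$, and suppose that the algorithm always returns a valid certificate $L\le F(\mathcal A)$. There is a unit-cost instance with $2\varepsilon|OPT|=d$ and $1-\zeta\le F(OPT)\le1$ on which, with probability at least $1-\zeta$,*
$$L\le\max_{0\le t\le1}\,(1-e^{-t}-td)+\zeta.$$

*(c) For general costs and any constant $\rho>0$, no such algorithm that returns a single feasible set can guarantee $F(\mathcal A)\ge\rho\max_{O\text{ feasible}}(F(O)-2\varepsilon|O|)$ with probability $2/3$.*

Thus Theorem 6(a) is optimal at every noise level, and so is Theorem 1 up to $\eta$. For $d\le1/e$ the maximum in (b) equals $1-1/e-d$. So the coefficient $2(1+\eta)$ in Theorem 6(b) cannot be replaced by any number below $2$.

*Proof.* Let $k=r^2$ for an integer $r\to\infty$. Take $n=k^6$ elements of unit cost, budget $k$, and $\delta=2\varepsilon=d/k$. Let $O$ be a uniformly random set of $k$ elements. With $y^+=\max\{y,0\}$, define
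$$\varphi(x)=(1-1/k)^{\min\{x,r\}}\bigl(1-(x-r)^+/k\bigr),$$
$$f(S)=\min\bigl\{1-r/k,\ 1-\varphi(|S\cap O|)(1-1/k)^{|S\setminus O|}\bigr\},$$
$$f_0(S)=\min\bigl\{1-r/k,\ 1-(1-1/k)^{|S|}\bigr\}.$$
The sequences $\varphi(x)$, $0\le x\le k$, and $(1-1/k)^y$ are nonnegative, nonincreasing and convex. Hence $f$ and $f_0$ are nondecreasing and submodular. Moreover $f(O)=1-r/k$.

Call $S$ *revealing* if $|S|<k^2$ and $|S\cap O|>r$. On all other sets $f=f_0$; for $|S|\ge k^2$ both equal $1-r/k$. A fixed set is revealing with probability at most $(k^3/n)^r=n^{-r/2}$.

In each part we give *reference answers* that do not depend on $O$. The oracle uses them unless $S$ or $S\cup X$ is revealing, in which case it answers exactly. Run the algorithm on the reference answers. By a union bound, with probability $1-o(1)$ it neither queries nor outputs a revealing set, and then its execution on the oracle is identical. By averaging, this holds for some fixed $O$.

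(a) Let $F(S)=f(S)+\delta|S\cap O|$, with reference answers $f_0'(S;X)+\varepsilon$. Where these are used, the true increase is $f_0'$ or $f_0'+\delta$, so the error is $\varepsilon$. The set $O$ is optimal, with $F(O)=1+d-o(1)$. A feasible set that is not revealing has value at most $1-(1-1/k)^k+\delta r=1-1/e+o(1)$.

(b) Let $F=f$, with reference answers $f_0'(S;X)-\varepsilon$. Let $F_1$ be the function of $|S|$ with $F_1(\emptyset)=0$ whose marginal increases are $(f_0'-\delta)^+$. It is nondecreasing and submodular, and the reference answers are within $\varepsilon$ of its increases everywhere. A certificate produced from the reference answers must therefore be valid for $F_1$, so
$$L\le\frac1k\sum_{i=0}^{k-1}\bigl((1-1/k)^i-d\bigr)^+=\int_0^1(e^{-y}-d)^+\,dy+o(1).$$
The integral equals $\max_{0\le t\le1}(1-e^{-t}-td)$.

(c) Take $d=1-u$ for a small constant $u>0$, so that the integral is at most $u\ln(1/d)\le2u^2$. Add to both $f$ and $F_1$ an element $X_0$ of cost $k$ and additive value $u^{3/2}$, which is reported exactly. The only feasible set containing $X_0$ is $\{X_0\}$.

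Suppose that, on the reference answers, the algorithm returns $\{X_0\}$ with probability at most $1/2$. Then for $F_1$ it obtains at most $2u^2+o(1)$ with probability at least $1/2$, while the maximum in (c) is at least $u^{3/2}-o(1)$. Otherwise, for $f$ it obtains $u^{3/2}$ with probability at least $1/2-o(1)$, while the maximum is at least $u-o(1)$. In both cases the ratio is at most $2\sqrt u+o(1)$, which is below $\rho$ for small $u$. $\square$

## 6 Conclusions

When the error bound is known, absolute errors in the marginal increases cost an amount proportional to the size of the optimal set, regardless of the smallest cost. If candidates can be compared at the end, the best guarantee available with polynomially many evaluations and candidates is $(1-1/e)(F(OPT)-2\varepsilon|OPT|)$, and $O(n^2)$ evaluations attain it. For certified values at the factor $1-1/e$, the infimum of the achievable coefficients of $\varepsilon|OPT|$ is $2$.

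The constants hidden in our evaluation counts are very large, and we make no claim of practicality. For a single set returned without a certificate, our results place the best coefficient between $2(1-1/e)$ and $2$. Its exact value remains open.
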